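\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,fullpage,parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Stack}{Stack}

\title{\textbf{The Price of Learning Ensemble Weights}\\
\large Optimal Rates of Aggregation over General Weighting Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The statistical cost of choosing ensemble weights from data is known for a short list of weight sets, such as the simplex, its vertices and $\ell_q$ balls. Each has needed its own analysis, and structured sets such as monotone weights are not on the list.

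We give one formula for all convex weighting spaces. View $\W\subset\R^M$ as a class of linear functions on the cube $[-1,1]^M$, with fat-shattering dimension $\fat_\W$. For $n$ observations with noise variance $\sigma^2$, the optimal rate of aggregation over $\W$ is
\[
\psi_n(\W)=\inf_{\varepsilon>0}\Big\{\varepsilon^2+\frac{\sigma^2}{n}\fat_\W(\varepsilon)\Big\},
\]
and stacking, that is, least squares over $\W$, attains it. The constants do not depend on $\W$, $M$ or $n$. The bounds match whenever $\psi_n(\W)$ is at least of order $\sigma^2\log(2M)/n$, the cost of selecting a single learner. Below that level a second term appears, and we show that it cannot be removed. A fixed-design counterpart covers non-convex weight sets as well.

As an application, monotone weights have the optimal rate $\min\{M/n,\;n^{-3/4}\log^{1/2}(e+Mn^{-1/4})\}$ when $\sigma=1$ and $2\le M\le e^{\sqrt n}$.
\end{abstract}

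\section{Introduction: From Good Weights to Learnable Weights}

An ensemble combines base learners $h_1,\dots,h_M$ into $f_w=\sum_m w_mh_m$. \citet{fokoue} proposes to treat the set $\W$ of permitted weights as the main object of design. He considers general convex \emph{weighting spaces}, especially monotone weights and weights following a decay law, and asks when they contain a vector that improves on uniform averaging. He leaves open how such a vector can be found from data. A larger space contains better weights but is harder to search, so the choice of $\W$ depends on the following question.

\begin{quote}
\emph{Given an arbitrary weighting space, how much accuracy must be lost in learning its best weights, and which procedure loses no more than that?}
\end{quote}

This is the aggregation problem of \citet{nemirovski}, posed for a general set. \citet{tsybakov} solved it for the vertices of the simplex, for the simplex and for $\R^M$. Sparse sets and $\ell_q$ hulls with $q\le1$ were added by \citet{lounici}, \citet{rt} and \citet{wang}. \citet{lecue} proved that stacking \citep{wolpert,breiman} is optimal on the simplex; see also \citet{bellec}, and \citet{peng} for affine learners fitted on the same data. These results use the special structure of each set. For a general convex $\W$, the bound recorded by \citet[Remark~3.2]{lecue} is $M/n$.

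General learning theory does not settle the matter. Well-specified minimax rates are governed by local entropy at one scale \citep{neykov}, whereas least squares is governed by local Gaussian width, which involves all finer scales. The two can disagree: least squares over a convex set can be suboptimal by a polynomial factor \citep{chatterjee,prasadan}. Misspecification can also change the rate \citep{rst}. We show that both gaps close, up to the cost of model selection, once the dictionary is allowed to be the worst one, as it is in the aggregation problem.

\subsection*{Contributions}
\begin{enumerate}
\item We bound the local Gaussian width of every ensemble class by the fat-shattering dimension of $\W$ at a single margin (Theorem~\ref{thm:width}).
\item We deduce the optimal rate of aggregation, and the optimality of stacking, for general convex weighting spaces (Theorem~\ref{thm:main}).
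\item In fixed design, we characterize the rate for every compact weight set, convex or not, up to an additive $\sigma^2\log(2M)/n$ (Theorem~\ref{thm:nonconvex}).
\item We compute the rates for monotone weights and for weights bounded by a decay law (Corollaries~\ref{cor:monotone} and~\ref{cor:envelope}).
\end{enumerate}

\subsection*{Organization of the Paper}
Section~2 defines the problem and lists the classical results that we use. Section~3 proves the geometric bound. Section~4 contains the statistical theorems, and Section~5 applies them to structured weights.

\section{Weighting Spaces and Their Dimension: Definitions and Assumptions}

Throughout, $c$ and $C$ are positive universal constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm, $B^N$ for the unit ball of $\R^N$, and $g$ for a standard Gaussian vector. The Gaussian width of a set $A$ is $\omega(A)=\E\sup_{a\in A}\ip{g}{a}$.

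\subsection{Standing Assumptions}
\begin{description}
\item[(A1) Data.] We observe $n$ independent copies of $(X,Y)$, where $Y=f(X)+\sigma\xi$, the noise $\xi\sim N(0,1)$ is independent of $X\sim P_X$, and $\|f\|_\infty\le1$.
\item[(A2) Dictionary.] The learners are fixed functions, for instance trained on a separate sample, with $\|h_m\|_\infty\le1$.
\item[(A3) Weighting space.] $\W$ is a nonempty compact convex subset of $\{w\in\R^M:\|w\|_1\le1\}$.
\end{description}
We put $\delta=\sigma/\sqrt n$ and $K=\W-\W$, and write $\|\cdot\|$ for the norm of $L^2(P_X)$.

\subsection{Three Measures of Cost}
The regret of an estimator $\hat f$ is
\[
\mathcal E(\hat f,f)=\E\|\hat f-f\|^2-\min_{w\in\W}\|f_w-f\|^2 .
\]
Stacking returns $f_{\hat w}$, where $\hat w$ minimizes $\sum_i(Y_i-f_w(X_i))^2$ over $\W$. Define
\begin{align*}
\Risk_n(\W)&=\sup_{P_X,h}\ \inf_{\hat f}\ \sup_{w\in\W}\mathcal E(\hat f,f_w),\\
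\Reg_n(\W)&=\sup_{P_X,h}\ \inf_{\hat f}\ \sup_{\|f\|_\infty\le1}\mathcal E(\hat f,f),\\
\Stack_n(\W)&=\sup_{P_X,h}\ \sup_{\|f\|_\infty\le1}\mathcal E(f_{\hat w},f).
\end{align*}
The second quantity is the optimal rate of aggregation. The infima range over all estimators. These may know $P_X$ and $\sigma$ and need not be ensembles. Clearly $\Risk_n\le\Reg_n\le\Stack_n$.

\subsection{The Dimension of a Weighting Space}
At any input, the predictions of the $M$ learners form a point of $[-1,1]^M$. We apply the notion of shattering of \citet{ks} to such points.

\begin{definition}
A set $A\subset\R^N$ \emph{shatters} the coordinates $J$ at margin $\varepsilon$ if there is $b\in\R^J$ with the following property: for every $\eta\in\{\pm1\}^J$, some $a\in A$ satisfies $\eta_i(a_i-b_i)\ge\varepsilon$ for all $i\in J$. We let $\fat_\W(\varepsilon)$ be the largest $j\ge0$ such that, for some $S\in[-1,1]^{j\times M}$, the set $S\W$ shatters all $j$ coordinates at margin $\varepsilon$. Finally,
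\[
\psi=\psi_n(\W)=\inf_{\varepsilon>0}\{\varepsilon^2+\delta^2\fat_\W(\varepsilon)\}.
\]
\end{definition}

Since $\W$ is compact and convex, comparing support functions shows that shattering is equivalent to
\begin{equation}\label{eq:cube}
S\W\supset b+\varepsilon[-1,1]^j .
\end{equation}
In particular $\fat_\W\le M$. Since $\fat_\W$ is nonincreasing,
\begin{equation}\label{eq:psilow}
\psi\ge\min\{\varepsilon^2,\delta^2\fat_\W(\varepsilon)\}\qquad\text{for every }\varepsilon>0 .
\end{equation}

\subsection{Classical Tools}
Besides Gaussian concentration, the Borsuk--Ulam theorem and the inequalities of Pinsker and Fano, we use the following facts.

\begin{enumerate}[label=(T\arabic*)]
\item \citep{gordon85,gordon88}. Let $A\subset rB^N$ be compact and let $G$ be a $j\times N$ standard Gaussian matrix. Then
\[
\E\min_{|u|=1}\max_{a\in A}\ip{u}{Ga}\ge\omega(A)-r\sqrt j,
\qquad
\E\max_{a\in A}|Ga|\le\omega(A)+r\sqrt j .
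\]
If every point of $A$ has norm $r$, then also $\E\min_{a\in A}|Ga|\ge r\sqrt{2j/\pi}-\omega(A)$.

\item \citep{kashin}. There is a universal $\kappa$ such that, for every $j$, some $U\in\R^{j\times2j}$ with orthonormal rows satisfies $U[-1,1]^{2j}\supset\kappa^{-1}\sqrt{2j}\,B^j$.

\item \citep[Theorem~1]{mv}. Let $0<t<1$. A set of $p$ points of $[-1,1]^N$ at mutual distances at least $t\sqrt N$ shatters at least $c\log p/\log(2/t)$ coordinates at margin $ct$.

\item \citep[contraction;][]{mz}. If the $\eta_i$ are independent uniform signs and $\phi_i$ is $L_i$-Lipschitz, then for any function $q$,
\[
\E\sup_{a\in A}\Big\{q(a)+\sum_i\eta_i\phi_i(a_i)\Big\}\le\E\sup_{a\in A}\Big\{q(a)+\sum_i\eta_iL_ia_i\Big\}.
\]

\item \citep[Maurey's lemma;][]{pisier}. If $D\subset rB^N$, every point of $\conv D$ is within $r/\sqrt s$ of an average of $s$ elements of $D$, repetitions allowed.
\end{enumerate}

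We also use an elementary bound. If $A\subset rB^N$ contains a $\gamma$-net of itself with $p$ points, then
\begin{equation}\label{eq:net}
\omega(A)\le\gamma\sqrt N+r\sqrt{2\log p}.
\end{equation}

\section{A Single-Scale Bound on Ensemble Complexity}

\subsection{Setup and Statement}
Call a matrix with $M$ columns \emph{normalized} if each column has Euclidean norm at most one. The matrix $(h_m(X_i)/\sqrt n)_{i,m}$ is an example.

\begin{theorem}[Single-Scale Width Bound]\label{thm:width}
Let $\varepsilon>0$ and $d=\fat_\W(\varepsilon)$. For every normalized $T\in\R^{N\times M}$ and every $r>0$,
\[
\omega(TK\cap rB^N)\le C\Big(r\sqrt d+\varepsilon\sqrt{d+\log 2M}\Big).
\]
\end{theorem}

The proof changes the dictionary twice. A large width first produces a dictionary whose ensemble differences fill a Euclidean ball. That ball then produces a bounded dictionary whose ensembles fill a cube. The intermediate quantity is
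\[
\rho_j=\sup\{\rho\ge0:\ TK\supset\rho B^j\text{ for some normalized }T\in\R^{j\times M}\}.
\]

\subsection{From Gaussian Width to a Ball}
The first step is the Dvoretzky--Milman phenomenon in Gordon's form, combined with the fact that a random projection of a dictionary is again a dictionary.

\begin{lemma}\label{lem:ball}
For every normalized $T\in\R^{N\times M}$, every $r>0$ and every $j\ge1$,
\[
\omega(TK\cap rB^N)\le r\sqrt j+\rho_j\big(\sqrt j+\sqrt{2\log M}\big).
\]
\end{lemma}

\begin{proof}
Let $A=TK\cap rB^N$, let $G$ be a $j\times N$ standard Gaussian matrix, and let $\mu(G)$ be the largest column norm of $GT$. The convex set $GA\subset GTK$ contains the centered ball of radius $\min_{|u|=1}\max_{a\in A}\ip{u}{Ga}$. By the definition of $\rho_j$, this radius is at most $\rho_j\mu(G)$. Taking expectations and using (T1) gives
\[
\omega(A)-r\sqrt j\le\rho_j\,\E\mu(G).
\]
Each column norm of $GT$ is a $1$-Lipschitz function of $G$ with mean at most $\sqrt j$. Hence $\E\mu(G)\le\sqrt j+\sqrt{2\log M}$.
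\end{proof}

\subsection{From a Ball to a Shattered Set}
A normalized matrix can have a few large entries in each column, so it is not yet a bounded dictionary. The next lemma overcomes this at the cost of constants only. It borrows two classical devices: Tikhomirov's use of the Borsuk--Ulam theorem to bound widths, and the volume argument behind the Rogers--Shephard inequality.

\begin{lemma}\label{lem:shatter}
There is a universal $c_0\in(0,1)$ such that, if $T\in\R^{j\times M}$ is normalized and $TK\supset\rho B^j$ with $\rho>0$, then $\fat_\W(c_0\rho)\ge c_0j$.
\end{lemma}

\begin{proof}
If $j=1$, then $T\in[-1,1]^M$ and $T\W$ is an interval of length at least $\rho$, so $\fat_\W(\rho/2)\ge1$. Now let $j\ge2$, and put
\[
N=2j,\qquad \tau=\rho/(2\kappa),\qquad R=\tau\sqrt N .
\]

\emph{Step 1: bounded entries.} Applying (T2) to each column, write $T=\kappa N^{-1/2}US$ with $S\in[-1,1]^{N\times M}$. The symmetric convex set $D=SK$ then satisfies $UD\supset2RB^j$.

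\emph{Step 2: localization.} Let $A=\{z\in D:|z|=R\}$. We claim that $\omega(A)\ge\tau N/3$.

Cover the unit sphere of $\R^j$ by finitely many open balls of radius $1/2$ centered at unit vectors $u_l$. Choose $z_l\in D$ with $Uz_l=2Ru_l$. Averaging the $z_l$ with a subordinate partition of unity gives a continuous map $\varphi_0$ from the sphere to $D$ with $|U\varphi_0(u)-2Ru|\le R$.

The odd map $\varphi(u)=(\varphi_0(u)-\varphi_0(-u))/2$ takes values in $D$ and obeys the same inequality. Thus $|\varphi(u)|\ge|U\varphi(u)|\ge R$, and $R\varphi/|\varphi|$ is an odd continuous map into $A$. By the Borsuk--Ulam theorem, every $(j-1)\times N$ matrix annihilates some point of $A$. The last part of (T1), together with $j-1\ge N/4$, gives
\[
\omega(A)\ge R\sqrt{2(j-1)/\pi}\ge\tau N/3 .
\]

\emph{Step 3: clipping.} For $z\in A$, let $\bar z$ be obtained by clipping each coordinate to $[-64\tau,64\tau]$. Then $|z_i-\bar z_i|^{4/3}\le z_i^2(64\tau)^{-2/3}$, so $\|z-\bar z\|_{4/3}\le\tau N^{3/4}/8$. Also $\E\|g\|_4\le(3N)^{1/4}$. By H\"older's inequality, the clipped set $\bar A\subset RB^N$ satisfies
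\[
\omega(\bar A)\ge\Big(\frac13-\frac{3^{1/4}}8\Big)\tau N\ge\frac{R\sqrt N}{6}.
\]
Apply \eqref{eq:net} to a maximal $(R/12)$-separated subset of $\bar A$. We obtain a set $F\subset A$ of at least $e^{N/288}$ points whose clipped versions are $(R/12)$-separated.

\emph{Step 4: a common center.} Let $\Omega=S\W$ and $\lambda=1-e^{-1/576}$. Each $z\in F$ equals $a-a'$ for some $a,a'\in\Omega$. Every $x$ in $(1-\lambda)\Omega+\lambda a'\subset\Omega$ satisfies $x+\lambda z\in\Omega$. In the affine hull of $\Omega$, this subset has at least a fraction $(1-\lambda)^N=e^{-N/576}$ of the volume of $\Omega$. Averaging over $x\in\Omega$ yields one point $x$ and a subset $F'\subset F$ of at least $e^{N/576}$ points with $x+\lambda F'\subset\Omega$.

\emph{Step 5: shattering.} Apply (T3), with $t=1/768$, to $\{\bar z/(64\tau):z\in F'\}$. The vectors $\bar z$ shatter a set $J$ of at least $cN$ coordinates at margin $c\tau$, around thresholds $b_i\in(-64\tau,64\tau)$. If $\bar z_i>b_i$ then $z_i\ge\bar z_i$, and if $\bar z_i<b_i$ then $z_i\le\bar z_i$. So $F'$ shatters $J$ at the same margin. Therefore $S\W\supset x+\lambda F'$ shatters $J$ at margin $\lambda c\tau$, and the rows of $S$ indexed by $J$ give the result.
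\end{proof}

\subsection{Proof of the Width Bound}
\begin{proof}[Proof of Theorem~\ref{thm:width}]
Suppose $d\ge1$, and let $j=\lfloor d/c_0\rfloor+1\le Cd$. If $\rho_j>\varepsilon/c_0$, then Lemma~\ref{lem:shatter} gives $\fat_\W(\varepsilon)\ge c_0j>d$, a contradiction. So $\rho_j\le\varepsilon/c_0$, and Lemma~\ref{lem:ball} gives the claim.

If $d=0$, testing the single row $\operatorname{sign}(v)$ shows that $\|v\|_1<2\varepsilon$ for all $v\in K$. Hence
\begin{equation}\label{eq:dzero}
\omega(TK)\le2\varepsilon\,\E\|T^\top g\|_\infty\le2\varepsilon\sqrt{2\log2M},
\end{equation}
which gives the claim in this case too.
\end{proof}

We will use the theorem through the offset complexity
\[
\Gamma(t)=\sup_{T\text{ normalized}}\E\sup_{v\in K}\big\{t\ip{g}{Tv}-|Tv|^2\big\},\qquad t\ge0 .
\]
This function is convex and nonnegative with $\Gamma(0)=0$, so it is nondecreasing.

\begin{corollary}\label{cor:offset}
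For every $L\ge1$, we have $\Gamma(L\delta)\le CL^2\big(\psi+\delta\sqrt{\psi\log2M}\big)$.
\end{corollary}

\begin{proof}
Fix $\varepsilon>0$, and let $d=\fat_\W(\varepsilon)$ and $t=L\delta$. We first show that
\begin{equation}\label{eq:gamma}
\Gamma(t)\le C\big(t^2d+t\varepsilon\sqrt{d+\log2M}\big).
\end{equation}
For $d=0$ this follows from \eqref{eq:dzero}. For $d\ge1$, put $r^2=t\varepsilon\sqrt{d+\log2M}$ and let $Z$ be the supremum of $\ip{g}{a}$ over $a\in TK$ with $|a|\le r$. Since $TK$ is convex and contains $0$, every $a\in TK$ satisfies $\ip{g}{a}\le Z\max\{1,|a|/r\}$. Consequently
\[
t\ip{g}{a}-|a|^2\le tZ+t^2Z^2/(4r^2).
\]
Theorem~\ref{thm:width} gives $\E Z\le Cr(\sqrt d+r/t)$, and concentration gives $\operatorname{Var}Z\le r^2$. Taking expectations proves \eqref{eq:gamma}.

With $\psi'=\varepsilon^2+\delta^2d$, the right side of \eqref{eq:gamma} is at most $CL^2(\psi'+\delta\sqrt{\psi'\log2M})$. Take the infimum over $\varepsilon$.
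\end{proof}

\subsection{Interpretation}
For a general function class, the width is bounded by an integral of the shattering dimension over many margins \citep[Theorem~15]{mv}. Ensembles need only one margin. Width spread over many small directions for one dictionary can be gathered into a few large directions for another, where it makes estimation hard for every method.

\section{Main Theorem: Stacking Attains the Optimal Rate}

\subsection{Statement of the Main Theorem}
\begin{theorem}[Optimal Rate of Aggregation]\label{thm:main}
Under \textnormal{(A1)--(A3)}, for all $n$, $M$ and $\sigma>0$,
\[
\frac{\psi}{32}\le\Risk_n(\W)\le\Reg_n(\W)\le\Stack_n(\W)\le C(1+\sigma^{-2})\left(\psi+\sqrt{\psi\,\frac{\sigma^2\log2M}{n}}\right).
\]
In particular, if $\psi\ge c\sigma^2\log(2M)/n$, then
\[
\Risk_n(\W)\asymp\Reg_n(\W)\asymp\Stack_n(\W)\asymp\psi_n(\W).
\]
\end{theorem}
Here and below, the constants in $\asymp$ depend only on a lower bound for $\sigma$.

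\subsection{Proof of the Main Theorem}
\begin{proof}[Lower bound]
We use Assouad's method. Assume $\psi>0$, and set $\varepsilon^2=\psi/2$ and $j=\fat_\W(\varepsilon)$. The definition of $\psi$ gives $\delta^2j\ge\varepsilon^2$, so $j\ge1$. Take $S$ and $b$ as in \eqref{eq:cube}, let $X$ be uniform on $\{1,\dots,j\}$, and put $h_m(i)=S_{im}$. Each function $b+\varepsilon\eta/2$, with $\eta\in\{\pm1\}^j$, is then of the form $f_w$ with $w\in\W$.

Two sign vectors differing in one coordinate give sample laws at Kullback--Leibler divergence $\varepsilon^2/(2j\delta^2)\le1/2$, hence at total variation at most $1/2$. For uniformly random $\eta$, the sign of $\hat f(i)-b_i$ therefore differs from $\eta_i$ with probability at least $1/4$. Each such error adds at least $\varepsilon^2/(4j)$ to the loss. The risk is thus at least $\varepsilon^2/16=\psi/32$.
\end{proof}

\begin{proof}[Upper bound]
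By Corollary~\ref{cor:offset} with $L=4+26/\sigma$, it is enough to prove
\begin{equation}\label{eq:stack}
\Stack_n(\W)\le\Gamma\big((26+4\sigma)/\sqrt n\big).
\end{equation}
This follows from the offset symmetrization of \citet{lrs}, as we now check.

Let $w^*$ minimize $\|f_w-f\|$ over $\W$. Put $\zeta=Y-f_{w^*}(X)$ and $\hat u=f_{\hat w}-f_{w^*}$, and write $P$ and $P_n$ for population and sample means. First-order optimality of $\hat w$ gives $P_n\hat u^2\le P_n\zeta\hat u$. With $F_u=2\zeta u-\frac32u^2$, it follows that
\begin{align*}
\|f_{\hat w}-f\|^2-\|f_{w^*}-f\|^2
&=P\hat u^2-2P\zeta\hat u\\
&\le P\hat u^2-2P_n\hat u^2+2(P_n-P)\zeta\hat u\\
&=(P_n-P)F_{\hat u}-\tfrac12(P+P_n)\hat u^2 .
\end{align*}
Take the supremum over $u=f_w-f_{w^*}$, $w\in\W$. By Jensen's inequality we may replace $P$ by the mean over an independent second sample. The last term is unchanged when paired observations are exchanged, so we may insert independent signs $\eta_i$ in the first term. Separating the two samples bounds the regret by
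\[
2\,\E\sup_u\Big\{\frac1n\sum_i\eta_iF_u(X_i,Y_i)-\frac12P_nu^2\Big\}.
\]

We have $|u|\le2$ and $|\zeta_i|\le2+\sigma|\xi_i|$. So $F_u(X_i,Y_i)$ is a $(10+2\sigma|\xi_i|)$-Lipschitz function of $u(X_i)$. By (T4), the $i$th summand may be replaced by $(10\eta_i+2\sigma g_i)u(X_i)$, where the $g_i=\eta_i|\xi_i|$ are standard Gaussian and independent of the inputs.

The supremum is a convex function $\Phi$ of the vector of multipliers, and $\eta=\sqrt{\pi/2}\,\E[g\mid\eta]$. Convexity and Jensen's inequality give
\[
\E\Phi(10\eta+2\sigma g)\le\E\Phi\big((10\sqrt{\pi/2}+2\sigma)g\big).
\]
Since $10\sqrt{\pi/2}\le13$ and $(h_m(X_i)/\sqrt n)_{i,m}$ is normalized, \eqref{eq:stack} follows.
\end{proof}

\subsection{The Second Term Is Necessary}
For very small weighting spaces, misspecification has a real cost, and the upper bound of Theorem~\ref{thm:main} is attained.

\begin{proposition}\label{prop:sharp}
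Let $t=\delta\sqrt{(\log M)/2}$, suppose $\delta\le a\le t\le1$, and let $\W=\{w:\|w\|_1\le a\}$. Then $\psi\le a^2$ and $\Risk_n(\W)\le a^2$, whereas
\[
\Reg_n(\W)\ge\tfrac15\,a\delta\sqrt{\log M}\ge\tfrac15\,\delta\sqrt{\psi\log M}.
\]
\end{proposition}

\begin{proof}
We have $\fat_\W(\varepsilon)=0$ for $\varepsilon>a$, and the zero estimator has well-specified risk at most $a^2$. This proves the first two claims.

Let $X$ be uniform on $\{\pm1\}^M$, let $h_m(x)=x_m$, and let $f=th_I$ with $I$ uniform on $\{1,\dots,M\}$. The best ensemble has loss $(t-a)^2$. Let $L_m$ be the likelihood ratio of $f=th_m$ against $f=0$, so that $\E_0L_m^2=e^{t^2/\delta^2}=\sqrt M$. The posterior probabilities $p_m=L_m/\sum_lL_l$ satisfy
\[
\E\sum_mp_m^2=\frac1M\E_0\frac{\sum_mL_m^2}{\sum_mL_m}\le\frac1M\E_0\Big(\sum_mL_m^2\Big)^{1/2}\le M^{-1/4}.
\]
The Bayes risk equals $t^2(1-\E\sum_mp_m^2)$. The regret is therefore at least
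\[
2ta-a^2-t^2M^{-1/4}\ge ta\Big(1-M^{-1/4}\sqrt{(\log M)/2}\Big)\ge(1-e^{-1/2})\,ta\ge\tfrac15\,a\delta\sqrt{\log M}.\qedhere
\]
\end{proof}

\subsection{Weighting Spaces That Are Not Convex}
Sparse weights and one-parameter geometric families are not convex. We treat them in fixed design, where after division by $\sqrt n$ the data are $y=\theta+\delta g\in\R^n$ and a dictionary is a normalized $T\in\R^{n\times M}$.

Define $\Risk^\circ_n$ and $\Reg^\circ_n$ as before, with loss $|\hat\theta-\theta|^2$ and the worst case over $T$. The mean $\theta$ ranges over $T\W$ for the first and over $\R^n$ for the second. Put
\[
\Gamma^\circ=\sup_{T,\;w_0\in\W}\E\sup_{a\in T(\W-w_0)}\big\{2\delta\ip{g}{a}-\tfrac12|a|^2\big\}.
\]

\begin{theorem}[Arbitrary Weight Sets]\label{thm:nonconvex}
For every nonempty compact $\W\subset\R^M$,
\[
\Risk^\circ_n(\W)\le\Reg^\circ_n(\W)\le\Gamma^\circ\le C\Big(\Risk_n^\circ(\W)+\frac{\sigma^2\log2M}{n}\Big).
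\]
\end{theorem}

\begin{proof}
The first inequality is trivial. The second is the $Q$-aggregation bound of \citet{drz}, whose short proof we recall. Among probability measures $\pi$ on $T\W$, with mean $\theta_\pi$, let $\hat\pi$ minimize
\[
\tfrac12|y-\theta_\pi|^2+\tfrac12\int|y-a|^2\,d\pi(a).
\]
Compare $\hat\pi$ with its mixtures with the point mass at $a_0\in T\W$. This gives $|y-\theta_{\hat\pi}|^2-|y-a_0|^2\le-\frac12\int|a-a_0|^2d\hat\pi$. Hence
\[
|\theta_{\hat\pi}-\theta|^2-|a_0-\theta|^2\le\int\big\{2\delta\ip{g}{a-a_0}-\tfrac12|a-a_0|^2\big\}\,d\hat\pi(a),
\]
whose expectation is at most $\Gamma^\circ$.

For the third inequality, fix $T$ and $w_0$. Let $A_r=T(\W-w_0)\cap rB^n$ and $j=\lfloor\omega(A_r)^2/r^2\rfloor\le n$. We claim that, for a large universal $C_0$,
\begin{equation}\label{eq:claim}
j\ge C_0\log2M\quad\Longrightarrow\quad\Risk^\circ_n(\W)\ge c\min\{r^2,\delta^2j\}.
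\end{equation}
Let $G$ be a $j\times n$ standard Gaussian matrix. The largest column norm of $GT$ has mean at most $2\sqrt j$. By (T1), $\max_{a\in A_r}|Ga|$ has mean at most $3r\sqrt j$. The function $G\mapsto\omega(GA_r)$ is $r$-Lipschitz in the Frobenius norm, and its mean is at least $\sqrt{2j/\pi}\,\omega(A_r)\ge rj/2$.

By the inequalities of Markov and Chebyshev, for some $G$ the first two quantities are at most $8\sqrt j$ and $12r\sqrt j$, and the third is at least $rj/4$. Then $T'=GT/(8\sqrt j)$ is normalized, and the set $A'=GA_r/(8\sqrt j)\subset T'(\W-w_0)$ satisfies
\[
A'\subset2rB^j,\qquad\omega(A')\ge r\sqrt j/32 .
\]
By \eqref{eq:net}, $A'$ contains $p\ge e^{cj}\ge16$ points that are $(r/64)$-separated.

Use the dictionary $\lambda T'$, padded with zero rows, where $\lambda=\min\{1,c'\delta\sqrt j/r\}$. For a small universal $c'$, the corresponding $p$ means have pairwise divergences at most $8\lambda^2r^2/\delta^2\le\frac14\log p$. Fano's inequality gives risk at least $c\lambda^2r^2$, which proves \eqref{eq:claim}.

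Let $\alpha=C_1(\Risk^\circ_n(\W)/\delta^2+\log2M)^{1/2}$ with $C_1$ large. By \eqref{eq:claim}, $\omega(A_r)\le\alpha r$ whenever $r\ge\delta\alpha$. Put $r_k=2^{k+5}\delta\alpha$ and $Z_k=\sup_{a\in A_{r_k}}\ip{g}{a}$. Splitting according to the size of $|a|$, and using $2\delta\E Z_k\le r_k^2/16$, we obtain
\[
\sup_a\big\{2\delta\ip{g}{a}-\tfrac12|a|^2\big\}\le2\delta Z_0+\sum_{k\ge1}\big(2\delta(Z_k-\E Z_k)-r_k^2/16\big)_+ .
\]
The first term has mean at most $64\delta^2\alpha^2$. For the others, use $(x-s)_+\le x^4/s^3$ and $\E(Z_k-\E Z_k)^4\le Cr_k^4$. Their means sum to at most $C\sum_k\delta^4/r_k^2\le C\delta^2$. Thus $\Gamma^\circ\le C\delta^2\alpha^2$.
\end{proof}

\subsection{Interpretation}
Suppose a convex $\W$ contains the uniform vector, and its best element improves on uniform averaging by $\Delta$ in squared error. In the main regime of Theorem~\ref{thm:main}, stacking realizes a gain of at least $\Delta-O(\psi)$. No procedure can guarantee more than $\Delta-\psi/32$ for all dictionaries and targets. Thus $\psi_n(\W)$ is the cost against which the approximation gain of a weighting space should be measured.

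\section{Consequences: Rates for Structured Weights}

\subsection{A Criterion for Lower Bounds}
\begin{lemma}\label{lem:blocks}
Suppose $\W\supset w_0+\sum_{i=1}^k[0,1]v_i$, where the $v_i$ have disjoint supports and $\|v_i\|_1\ge a>0$. Then $\psi\ge ck\min\{a^2,\delta^2\}$.
\end{lemma}

\begin{proof}
The matrix $T$ with rows $\operatorname{sign}(v_i)$, where $\operatorname{sign}0=0$, is normalized, and $TK\supset a[-1,1]^k$. If $k\ge2$, keep $2j$ of its rows, with $j=\lfloor k/2\rfloor$, and multiply by the matrix $U$ of (T2). If $k=1$, keep $T$ and let $j=1$. In both cases we have a normalized matrix that maps $K$ onto a set containing $ca\sqrt k\,B^j$. Lemma~\ref{lem:shatter} gives $\fat_\W(ca\sqrt k)\ge ck$, and \eqref{eq:psilow} completes the proof.
\end{proof}

\subsection{Monotone Weights}
The principal weighting space of \citet{fokoue} is
\[
\W_M=\Big\{w:\ w_1\ge\dots\ge w_M\ge0,\ \sum_mw_m=1\Big\}.
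\]

\begin{corollary}[Rate of Monotone Aggregation]\label{cor:monotone}
If $\delta\le1$ and $2\le M\le e^{1/\delta}$, then $\Risk_n(\W_M)$, $\Reg_n(\W_M)$ and $\Stack_n(\W_M)$ are all of order
\[
\min\left\{\frac{\sigma^2M}{n},\ \Big(\frac{\sigma^2}{n}\Big)^{3/4}\sqrt{\log\Big(e+M\big(\sigma^2/n\big)^{1/4}\Big)}\right\}.
\]
\end{corollary}

For $\sigma=1$ and $M=n$, the rate on the full simplex is $n^{-1/2}\sqrt{\log n}$. Monotonicity lowers it to $n^{-3/4}\sqrt{\log n}$, with no assumption relating the learners to one another. The proof uses geometric partitions in the manner of \citet{birge} and a convex-hull covering in the manner of \citet{bp}.

\begin{proof}
Let $\Lambda=\log(e+M\sqrt\delta)$ and $k_*=\min\{M,\sqrt{\Lambda/\delta}\}\ge1$. The claimed rate is $\delta^2k_*$. The hypotheses give $\Lambda\le3/\delta$. If $k_*<M$, then $\log M\le\Lambda+\log\delta^{-1/2}\le3k_*$. So $\log2M\le Ck_*$ in all cases, and by Theorem~\ref{thm:main} it suffices to prove $\psi\asymp\delta^2k_*$.

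Let $u_m$ be the uniform vector on the first $m$ coordinates. Then $\W_M=\conv\{u_1,\dots,u_M\}$, and for $m\le m'$,
\[
\|u_m-u_{m'}\|_1=2(1-m/m')\le2\log(m'/m).
\]

\emph{Upper bound.} Fix $1\le k\le M$ and put $L=\log(eM/k)$. We show that
\begin{equation}\label{eq:fatmono}
\fat_{\W_M}(CLk^{-3/2})\le Ck .
\end{equation}
For $\ell\ge0$, divide $[0,L)$ into $k2^\ell$ equal intervals. For $m\ge k$, let $\pi_\ell(m)$ be the least $m'\ge k$ such that $\log(m'/k)$ and $\log(m/k)$ lie in the same interval. Then $\pi_\ell(m)=m$ for large $\ell$.

For $\ell\ge1$, the set $D_\ell$ of increments $u_{\pi_\ell(m)}-u_{\pi_{\ell-1}(m)}$ contains $0$. It has at most $k2^\ell$ elements, each of $\ell_1$ norm at most $4L/(k2^\ell)$. Let $E$ be the span of the $u_m$ with $m<k$ and of the $u_{\pi_0(m)}$. Then $\dim E\le2k$ and
\[
\W_M\subset E+\sum_{\ell\ge1}\conv D_\ell .
\]

Suppose \eqref{eq:cube} holds for some $j\ge4k$. Let $T=S/\sqrt j$, and let $Q$ be the orthogonal projection onto $(TE)^\perp$. Approximate $\conv(QTD_\ell)$ by (T5) with $s_\ell=\lfloor k2^{-\ell}\rfloor$, or by the single point $0$ if $s_\ell=0$. In both cases the error is at most $CLk^{-3/2}2^{-\ell/2}$. The number of approximating points is at most $\binom{k2^\ell+s_\ell}{s_\ell}\le\exp(Ck\ell2^{-\ell})$. Summing over $\ell$, we cover $QT\W_M$ by $e^{C_1k}$ balls of radius $\gamma=C_1Lk^{-3/2}$.

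On the other hand, $QT\W_M$ contains a translate of $V=\varepsilon j^{-1/2}Q[-1,1]^j\subset\varepsilon B^j$. Since $\sum_i|Qe_i|\ge\operatorname{tr}Q\ge j/2$,
\[
\omega(V)=\varepsilon\sqrt{2/(\pi j)}\sum_i|Qe_i|\ge\varepsilon\sqrt j/3 .
\]
Now \eqref{eq:net} gives $\varepsilon\sqrt j/3\le2\gamma\sqrt j+\varepsilon\sqrt{2C_1k}$. If also $j\ge72C_1k$, this forces $\varepsilon\le12\gamma$, which proves \eqref{eq:fatmono}.

If $k_*=M$, then $\psi\le\delta^2M$. Otherwise take $k=\lceil k_*\rceil\ge\delta^{-1/2}$. Then $L\le2\Lambda$, and \eqref{eq:fatmono} gives $\psi\le C(\Lambda^2k_*^{-3}+\delta^2k_*)\le C\delta^2k_*$.

\emph{Lower bound.} If $k_*<12$, apply Lemma~\ref{lem:blocks} with $k=1$, $w_0=u_1$ and $v_1=u_2-u_1$. Otherwise let $k=\lfloor k_*/12\rfloor$ and
\[
\beta=\min\Big\{1,\frac{\log(M/3k)}{2k}\Big\},\qquad m_0=1,\qquad m_{i+1}=\lceil(1+\beta)m_i\rceil .
\]
By induction $m_i\le(i+1)(1+\beta)^i$, so $m_{2k}\le M$.

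For $1\le i\le k$, write $(p,q,s)=(m_{2i-2},m_{2i-1},m_{2i})$. Choose $\lambda\in(0,1)$ with $(1-\lambda)/p+\lambda/s=1/q$, and put
\[
v_i=\big((1-\lambda)u_p+\lambda u_s-u_q\big)/k .
\]
This vector is supported on $(p,s]$, so the supports are disjoint. With $w_0=k^{-1}\sum_iu_{m_{2i-1}}$, every point of $w_0+\sum_i[0,1]v_i$ is a convex combination of the $u_m$. Both $x=1-p/q$ and $y=1-q/s$ are at least $\beta/2$, and $\lambda=x/(1-p/s)\ge x/(x+y)$. Hence
\[
\|v_i\|_1=\frac{2\lambda y}{k}\ge\frac{\min\{x,y\}}{k}\ge\frac{\beta}{2k}.
\]
Finally, $M/(3k)\ge4\max\{1,M\sqrt{\delta/\Lambda}\}$, so $\log(M/3k)\ge c\Lambda$. Since $k_*\le\sqrt{\Lambda/\delta}\le\sqrt3/\delta$,
\[
\frac{\beta}{2k}\ge c\min\{1/k_*,\ \Lambda/k_*^2\}\ge c\delta .
\]
Lemma~\ref{lem:blocks} gives $\psi\ge c\delta^2k_*$.
\end{proof}

\subsection{Weights Bounded by a Decay Law}
\begin{corollary}\label{cor:envelope}
Let $\W=\prod_m[0,a_m]$, where $\delta\le\sum_ma_m\le1$. Then
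\[
\Risk_n(\W)\asymp\Reg_n(\W)\asymp\Stack_n(\W)\asymp\sum_{m=1}^M\min\Big\{\frac{\sigma^2}{n},\frac{\sigma a_m}{\sqrt n}\Big\}.
\]
\end{corollary}

\begin{proof}
Let $k_*=\sum_m\min\{1,a_m/\delta\}\ge1$, so that the claimed rate is $\delta^2k_*$. Group the coordinates in order, closing a group as soon as its contribution to $k_*$ reaches one. This gives at least $k_*/3$ complete groups, each with $\sum a_m\ge\delta$. By Lemma~\ref{lem:blocks}, $\psi\ge c\delta^2k_*$.

For the upper bound, let $I=\{m:a_m\ge\delta\}$. Split $g$ into its projection on the span of the columns of $T$ indexed by $I$ and the remainder. Completing the square for the first part gives $\Gamma(t)\le t^2|I|/4+t\sum_{m\notin I}a_m$. Now apply \eqref{eq:stack}.
\end{proof}

For fixed $\sigma$, $M\ge n$ and $n\to\infty$, the corollary gives the following rates.
\begin{center}
\begin{tabular}{lll}
\toprule
Law & Envelope $a_m\propto$ & Optimal rate\\
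\midrule
Geometric, including the Fibonacci ratio & $\rho^{-m}$, $\rho>1$ & $n^{-1}\log n$\\
Sub-exponential & $\exp(-m^\beta)$, $0<\beta<1$ & $n^{-1}(\log n)^{1/\beta}$\\
Polynomial & $m^{-\alpha}$, $\alpha>1$ & $n^{-1+1/(2\alpha)}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}
Up to constants and the cost of selecting one learner, the price of learning weights in a convex space is determined by the number of prediction vectors that the space can shatter. One convex program attains this rate, with no knowledge of the noise level or the input distribution. Finding the rate of a new weighting space therefore reduces to a deterministic calculation.

The results concern fixed learners and the worst dictionary; a particular dictionary may allow a faster rate. One regime remains open. When $\psi_n(\W)$ is much smaller than $\sigma^2\log(2M)/n$, Proposition~\ref{prop:sharp} shows that the regret can be of larger order than $\psi_n(\W)$. We do not know whether stacking is optimal within a constant factor for every convex space in that regime.

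\end{document}
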